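# How Much Anonymity Does Selective MPC Need? A Threshold at the Size of the Key Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective multi-party computation (MPC) estimates the frequencies of $n$ keys held by $m$ clients with short messages, little server traffic, and the accuracy of central differential privacy. It assumes a channel that mixes the messages of all clients. We study channels that mix only known batches of $b$ clients.

Consider non-interactive clients with no secret setup, a constant number of servers, constant $\epsilon$, $\delta=m^{-2}$, and $m\ge n\log m$. Allow polylogarithmic upload per client and $O(m)$ bits of server traffic. Suppose either that half of the servers may collude, or that each client sends a constant number of messages to at most twice as many servers as may collude. For privacy against unbounded adversaries, we prove that the optimal mean squared error per key is $\tilde\Theta(m/b)$ when $b\le n/\mathrm{polylog}(m)$, and $O(1)$ when $b\ge n$. A single server attains the first bound, so below the threshold MPC gains at most logarithmic factors.

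When half of the servers may collude, we also prove that a random oracle does not remove the threshold. If $m$ exceeds the server traffic by a factor of about $n^2$, constant error requires batch size times server work per client to be $\Omega(n)$.

## 1 Introduction

A telemetry system must aggregate keys from a large domain over a much larger population. Local differential privacy (DP) does this cheaply, but its squared error grows linearly with the population. Secret sharing an indicator vector removes this error, but each upload is as long as the domain. Secret sharing the key itself gives short uploads, but the servers then interact for every record.

Humphries, Akhavan Mahdavi, Veitch and Kerschbaum [1] avoid all three costs. In their *selective MPC*, a client sends its key in the clear, with a share of its value, to a few computation nodes. The nodes add shares locally and run MPC only on the totals. Privacy comes from dummy records and an anonymous channel.

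The channel is assumed to mix everyone, whereas a proxy or mix network typically mixes the clients who are online together. Running selective MPC in small batches is expensive, because every batch needs dummies for every key. One might hope that a better encoding, some interaction, or a hash function would remove this cost. We show that, in broad settings, they cannot.

Our lower bounds allow arbitrary encodings and arbitrary interactive, nonlinear computation by the nodes. We first show that an accurate protocol with little traffic implicitly gives the nodes approximate additive shares of each batch's histogram. If these shares have short descriptions, one side can narrow the keys down to a short list, which violates privacy.

We prove the following for clients who speak once and share only a public random string with the other parties.

- **An error bound for small batches (Theorem 1).** Suppose half of the nodes may collude, $\epsilon$ is constant, $\delta\le1/n$, and the traffic is $O(m)$. With $s$ bits per client and information-theoretic privacy, the squared error is $\Omega(m/(bs))$ unless $bs=\Omega(n)$.
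- **An extension to honest majorities (Theorem 1).** The same holds up to $\mathrm{poly}(s)$ factors if $c$ nodes may collude and each client sends $O(1)$ messages to at most $2c$ nodes. This covers the architecture of [1] with any dummy distribution.
- **A bound with a random oracle (Theorem 2).** Without an honest majority, and with sufficiently many clients, constant error requires batch size times work per client to be $\Omega(n)$.

Variants of known protocols match the first and third bounds at constant error, and all of the error bounds at polylogarithmic upload, up to logarithmic factors.

## 2 Preliminaries

Logarithms are base two and norms are Euclidean.

### 2.1 Differential Privacy

A view is $(\epsilon,\delta)$-DP if replacing one client's key changes the acceptance probability $p$ of any test to at most $e^\epsilon p+\delta$.

Suppose the keys are independent and uniform in $[n]$. An observer of such a view, even one who knows all other keys, guesses a given key with probability at most

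$$\frac1n\sum_k\big(e^\epsilon\Pr[\text{guess}=k\mid\text{key}=1]+\delta\big)\le\frac{e^\epsilon}{n}+\delta. \tag{1}$$

If every guess of $K$ from $S$ succeeds with probability at most $\beta$, then $H(K\mid S)\ge\log(1/\beta)$ by Jensen's inequality.

### 2.2 Information Theory

**Lemma 1 (Fano's inequality for lists).** *Let $K$ be a sequence of keys in $[n]$ whose length is determined by $S$ and has mean $\mu$. Give each key a list of at most $N\le n$ candidates, determined by $S$ and the earlier keys. If the expected number of keys in their lists is $\lambda$, then*

$$H(K\mid S)\le\mu(1+\log n)-\lambda\log(n/N).$$

*Proof.* Describe each key by a membership bit and its position in the list or in $[n]$. ∎

**Lemma 2.** *Let $u$ be a bounded random vector and $Y=u+\xi$, with $\xi$ an independent standard Gaussian vector. Then*

$$\mathbb E\|u-\mathbb E[u\mid Y]\|^2\le(2\ln2)\,I(u;Y)\le\mathbb E\|u\|^2.$$

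*Proof.* Guo, Shamai and Verdú [2] show that the middle term equals $\int_0^1\mathrm{mmse}(\tau)\,d\tau$. Here $\mathrm{mmse}(\tau)$ is the least mean squared error for estimating $u$ from $\sqrt\tau u+\xi$, and it is nonincreasing. ∎

## 3 Problem Statement

### 3.1 Notation

Each of $m\ge2$ clients holds one key in $[n]$, and $h$ is the vector of frequencies. Lower bounds for this task also apply to key-value protocols that report frequencies.

| Symbol | Description |
|---|---|
| $\ell$, $c$ | number of nodes, and number that may collude |
| $b$ | clients per batch, a divisor of $m$ |
| $s$ | upload per client in bits, including dummies |
| $C$ | total bits exchanged by the nodes |
| $\sigma^2$ | maximum over inputs and $k$ of $\mathbb E(\hat h_k-h_k)^2$ |

### 3.2 System Architecture

A public random string, independent of the keys, determines a partition of the clients into $M=m/b$ batches.

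**Data collection.** Each client computes messages from its key, the public string and private coins. A dummy generator adds messages to each batch, using the public string and fresh coins. For each batch, each node receives the multiset of messages addressed to it.

On every input, the messages of each batch, with their addressees, must have a prefix-free encoding of expected length at most $bs$. The encoding uses at least one bit per message, and $s\ge2$.

**Computation.** The nodes exchange at most $C$ bits, and the bits sent so far determine who speaks next. They may use any correlated randomness independent of the collection phase. Node 1 outputs $\hat h$.

### 3.3 Assumptions

All parties follow the protocol. We call it *$(\epsilon,\delta)$-private* if the public string and the multisets received by any $c$ nodes form an $(\epsilon,\delta)$-DP view. The lower bounds need no privacy from the computation phase or the output.

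## 4 Preliminary Solutions

Two protocols serve as benchmarks. Treat $\ell$ as a constant, let $\epsilon\le1$, and let $\Lambda$ be a sufficiently large multiple of $\epsilon^{-2}\log(2/\delta)$. The first protocol applies the hashing approach of Luo, Wang and Yi [3] to each batch.

**Proposition 1.** *There is an $(\epsilon,\delta)$-private protocol with one node, one message per client, $s=O(\Lambda\log(2nb))$, and $\sigma^2=O(\Lambda m/b)$.*

*Proof.* Choose a power of two $B\ge2$ in $[b,2b]$. A client with key $k$ samples a pairwise independent hash $f:[n]\to[B]$ and sends $(f,f(k))$. Each batch also gets $\mathrm{Poisson}(\Lambda B)$ uniform pairs $(f,y)$.

Let $N_k$ count the pairs in a batch with $f(k)=y$. If $g_k$ clients in the batch hold $k$, then $N_k$ has mean $g_k+(b-g_k)/B+\Lambda$ and variance at most $1+\Lambda$. Debiasing and summing over batches gives the error bound.

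For privacy, consider one client and the dummies alone. Adding a client with key $k$ multiplies the probability of each multiset by $N_k/\Lambda$. The likelihood ratio between $k$ and $k'$ is therefore $N_k/N_{k'}$. Each count is within one of a $\mathrm{Poisson}(\Lambda)$ variable, so the ratio exceeds $e^\epsilon$ with probability at most $\delta$. Adding the other clients is post-processing. ∎

The second protocol interpolates between the two padding solutions of [1].

**Proposition 2.** *If $\ell>c$, there is an $(\epsilon,\delta)$-private protocol with $c+1$ messages per client and*

$$s=O(\Lambda\lceil n/b\rceil\log(nm)),\qquad C=O(n\log m),\qquad\sigma^2=O(\epsilon^{-2}).$$

*The entire view of any $c$ nodes is $(2\epsilon,\delta)$-DP.*

*Proof.* Divide the domain into at most $b$ groups of size at most $\lceil n/b\rceil$. A client sends each of $c+1$ fixed nodes its group name and an additive share, modulo $4m$, of its indicator vector within the group. Each batch gets $\mathrm{Poisson}(\Lambda)$ sharings of zero per group.

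Any $c$ nodes learn only the group counts, which are private by the preceding calculation. Each of the $c+1$ nodes sums its shares over all batches, adds discrete Laplace noise of scale $2/\epsilon$, and publishes the result. One honest node's noise makes this step $\epsilon$-DP. Decoding to the representative nearest $m/2$ gives error at most a constant times the total noise. ∎

## 5 Information-Theoretic Privacy

**Theorem 1.** *For every $\ell$ there is a constant $a$ with the following property. Consider an $(\epsilon,\delta)$-private protocol with $\delta\le1/n$ such that either*

1. *$\ell\le2c$, in which case set $r=0$, or*
2. *each client sends at most $r$ messages, addressed to at most $2c$ distinct nodes.*

*Let*

$$\Gamma=b\,s^{4r+1}\,2^{a(1+r+\epsilon+C/m)}.$$

*If $n>\Gamma$, then $\sigma^2\ge m/(a\Gamma)$.*

Case 1 allows any number of messages. In case 2, a client's choice of nodes may be secret and depend on its key, and the dummy generator may address every node. Selective MPC with subsets of size $c+1$ falls under case 2.

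The proof is in Appendix A. Both lower bounds use the next lemma, which extracts additive shares from an arbitrary protocol. Its conditioning and information bound come from the direct-sum method of Barak, Braverman, Chen and Rao [4].

**Lemma 3 (Implicit shares).** *Let $X_1,\dots,X_M$ be independent given a public variable $R$. Let $(X_i,R)$ determine Alice's input $A_i$, Bob's input $B_i$, and a bounded vector $g_i$. Put $G_i=g_1+\dots+g_i$. Suppose a protocol, deterministic given $R$ and with transcript $\Pi$, lets Alice estimate $G_M$ with mean squared error at most $V$. Define*

$$Z_i=(R,A_{<i},B_{>i},\Pi),\qquad u_i=\mathbb E[G_i\mid R,A_{\le i},B_{>i},\Pi],\qquad\rho_i=g_i-u_i+u_{i-1}.$$

*Then $(Z_i,A_i)$ determines $u_i$, and $(Z_i,B_i)$ determines $u_{i-1}$. Moreover,*

$$\sum_i\mathbb E\|\rho_i\|^2\le V,\qquad\mathbb E\|G_i-u_i\|^2\le V,$$

*and each of $\sum_iI(X_i;Z_i\mid A_i,R)$ and $\sum_iI(X_i;Z_i\mid B_i,R)$ is at most $H(\Pi\mid R)$.*

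*Proof.* The first claim is immediate. Let $F_i=(R,A_{\le i},B_{>i},\Pi)$. A transcript imposes one constraint on Alice's inputs and one on Bob's. Once $R,A_{\le i},B_{>i}$ are fixed, the first involves only $X_{>i}$ and the second only $X_{\le i}$. These two groups are thus independent given $F_i$.

Hence $G_{i-1}-u_{i-1}$ has mean zero given $(F_{i-1},X_i)$, which determines $\rho_i$. The two terms of $G_i-u_i=(G_{i-1}-u_{i-1})+\rho_i$ are therefore orthogonal, and

$$\mathbb E\|G_i-u_i\|^2=\sum_{j\le i}\mathbb E\|\rho_j\|^2.$$

For $i=M$ this is at most $V$, since $u_M$ is Alice's optimal estimate.

Finally, independence gives

$$I(X_i;Z_i\mid A_i,R)=I(X_i;\Pi\mid A_{\le i},B_{>i},R)\le I(X_i;\Pi\mid A_{\le M},X_{>i},R).$$

By the chain rule, the right sides sum to at most $H(\Pi\mid R)$. Bob's bound is symmetric. ∎

## 6 Privacy with a Random Oracle

Distributed point functions [5] use symmetric cryptography to shorten uploads without anonymity. The nodes must then expand every upload to length $n$. The quantity to bound is therefore their work.

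Give all parties one shared random function from a finite domain to $\{0,1\}^w$, independent of all coins. Suppose the senders of a batch make at most $q\ge1$ queries together, and the nodes make at most $T$ queries in total. Define the *work per client* as

$$W=s+\frac Tm(w+\log m).$$

All other computation is free.

**Theorem 2.** *There is an absolute constant $a$ with the following property. Let $\ell\le2c$ and $\delta\le1/n$. Suppose a protocol is $(\epsilon,\delta)$-private against computationally unbounded tests that make at most $128\,n^2m^{11}q^2(T+1)^2$ oracle queries. If*

$$bm\ge n^2(C+\sigma^2+\log m),$$

*then*

$$bW\ge2^{-a(1+\epsilon)}\frac{n}{1+\sigma^2}.$$

The condition on $m$ holds for all sufficiently large populations whenever $C$ and $\sigma^2$ are sublinear in $m$. No domain separation is assumed, so a query may combine data from many batches.

The proof, in Appendix B, resamples a batch many times, alternately preserving the views of two halves of the nodes. Along the resulting path, the implicit shares record an alternating sum of fresh histograms. The nodes read too few bits to record that sum.

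## 7 Evaluation

Combining Theorem 1 with the two benchmarks locates the threshold.

**Corollary 1.** *Fix $\ell>c\ge1$ and $0<\epsilon\le1$. Let $m\ge n\log m$ and $\delta=m^{-2}$. Allow $C=O(m)$ and uploads of any fixed polylogarithmic size at least $\log^3m$. Among private protocols in case 1, or in case 2 with a fixed $r\ge c+1$, the optimal error is as follows, where $\tilde\Theta$ hides powers of $\log m$.*

| Batch size | Optimal $\sigma^2$ | Attained by |
|---|---|---|
| $b\le n/\mathrm{polylog}(m)$ | $\tilde\Theta(m/b)$ | one node, no MPC |
| $b\ge n$ | $O(1)$ | keys in the clear, shared counts |

The error thus falls from about $m/n$ to a constant while $b$ changes by a polylogarithmic factor.

For $c<\ell\le2c$ and constant $\epsilon$ and $\sigma$, the trade-off is tight at every $b\le n$. Proposition 2 achieves $bs=bW=\tilde O(n)$. Theorems 1 and 2 give $\Omega(n)$ for sufficiently large $m$ when $C=O(n\log m)$.

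## 8 Discussion

**Honest majorities.** Case 2 is informative only while $s^{4r+1}$ is well below $n$, and its constants grow quickly with $\ell$. The bound of case 1 cannot hold for all honest-majority protocols. A client can Shamir-share the row and column indicators of its key among $2c+1$ nodes, which multiply them locally. This takes $\tilde O(\sqrt n)$ bits and no anonymity.

**Other limitations.** Theorem 2 rules out small error, but does not give the error bound $m/b$ or tolerate traffic linear in $m$. Neither theorem covers public-key tools, secret per-client setup, interactive clients, or hidden batch membership. The lower bounds apply to pure DP, but the matching protocols have $\delta>0$.

## 9 Related Work

**Aggregation from anonymity.** Ishai, Kushilevitz, Ostrovsky and Sahai [6] used anonymity for secure summation. Shuffle-model histogram protocols [3, 7] obtain polylogarithmic error when all clients are mixed. Humphries et al. [1] combine anonymity with MPC and compare the result with particular alternatives. We know of no earlier lower bound on the anonymity sets that this combination requires.

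**Limits of secure aggregation.** Gilboa and Ishai [5] show that succinct two-party distributed point functions imply one-way functions. There, additive shares are part of the definition. Chen, Özgür, Cormode and Bharadwaj [8] bound uploads for frequency estimation under single-server secure aggregation. Cheu and Yan [9] prove sample lower bounds for non-interactive multi-server DP. Our model allows interaction, anonymity and DP leakage together.

**Techniques.** Linear communication bounds for estimating sums go back to Gap-Hamming [10], and Wang [11] studies direct sums for mean-square estimation. Our use of a Gaussian observation follows the information-theoretic view of stochastic localization [12]. Learning likely oracle queries is due to Impagliazzo and Rudich [13] and Barak and Mahmoody [14]. Our Hellinger estimate along a path is modelled on Raz's analysis of the odd-cycle game [15]. Lin, Mook and Wichs [16] prove a related limitation of black-box cryptography for doubly efficient single-server private information retrieval.

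## 10 Conclusion

In the settings we study, the efficiency of selective MPC depends on mixing about as many clients as there are keys. With much smaller batches, short uploads and information-theoretic privacy, even a constant number of bits of server traffic per client leaves the error near that of a single server. The size of the anonymity set should therefore be counted among the costs of such a system.

## Appendix A: Proof of Theorem 1

Let the keys be independent and uniform, and put $V=\mathbb E\|\hat h-h\|^2$. We show that

$$V\le2^{-\ell}m/16\quad\Longrightarrow\quad n\le\Gamma. \tag{2}$$

This suffices. If $n>\Gamma$, restrict the inputs and the output to $\lfloor\Gamma\rfloor+1$ keys. The hypotheses still hold, so (2) gives $2\Gamma\sigma^2>2^{-\ell}m/16$. In proving (2), we may assume $b\le n$.

### A.1 Reduction to two parties

We construct an instance of Lemma 3 with error $V$ and $H(\Pi\mid R)\le C$. It has $X_i=(K_i,A_i,B_i)$, where $K_i$ lists the keys of the *active* clients in batch $i$, and $g_i$ is their histogram. The active set is determined by $R$ and has expected size $\gamma m$, with $\gamma\ge2^{-\ell}$. We will have

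$$H(A_i\mid R)\le2bs,\qquad\sum_iH(K_i\mid A_i,R)\ge\gamma m\log n-dm, \tag{3}$$

and likewise for $B_i$, where

$$d=d_0+1+\gamma r\log(6s/\gamma),\qquad d_0=\log(e^\epsilon+1).$$

Throughout, condition on the public string. Let $K$ denote all $m$ keys. By (1) and the chain rule, the collection view $\mathcal V$ of any $c$ or fewer nodes satisfies

$$H(K\mid\mathcal V)\ge m(\log n-d_0). \tag{4}$$

**Case 1.** Split the nodes into two sets of size at most $c$. Alice simulates the set containing node 1, and Bob simulates the other. All clients are active, and $A_i,B_i$ are the multisets received from batch $i$. Let $R$ contain the public string and the nodes' randomness. The batches are independent given $R$, so (4) and the upload bound give (3).

**Case 2.** For some set $U$ of at most $2c$ nodes, an expected fraction $\gamma\ge2^{-\ell}$ of the clients address exactly $U$. Call these clients active, and denote their set by $\tau$. Split $U$ into $U_A,U_B$, each of size at most $c$, with node 1 outside $U_B$.

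Let $A_i$ and $B_i$ be the multisets that the active clients of batch $i$ send to $U_A$ and $U_B$. Let $R$ contain the public string, $\tau$, the inactive clients' keys and coins, and the randomness of the generator and the nodes. The active clients remain independent given $R$. Bob simulates $U_B$. Alice simulates all other nodes and subtracts the known keys from the output.

Publishing $R$ removes the cover traffic, so we must bound the resulting loss of privacy. Let $\mathcal V$ be the original view of $U_A$. Then $A=(A_i)_i$ selects at most $r|\tau|$ of the messages in $\mathcal V$.

A selection of at most $k$ out of $z$ objects has entropy at most $\log\binom{z+k}{k}\le k\log(e(1+z/k))$. This function is jointly concave and increases in $z$, and $\mathcal V$ has at most $ms$ messages in expectation. Hence

$$H(A\mid\mathcal V,\tau)\le\gamma mr\log(6s/\gamma).$$

Given $\tau$, the remaining contents of $R$ are independent of the active clients. Therefore

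$$\begin{aligned}\sum_iH(K_i\mid A_i,R)&\ge H(K\mid A,\tau)-(1-\gamma)m\log n\\&\ge H(K\mid\mathcal V)-H(\tau)-H(A\mid\mathcal V,\tau)-(1-\gamma)m\log n.\end{aligned}$$

With (4) and $H(\tau)\le m$, this gives the second part of (3). For the first part, describe $A_i$ by all messages of the batch and one further bit per message. The same arguments apply to Bob.

### A.2 From short shares to short lists

Apply Lemma 3 and write $v_i=u_{i-1}$. The histogram of $b$ uniform keys has expected squared norm at most $b+b^2/n\le2b$, and it dominates $g_i$ coordinatewise. Thus

$$\sum_i\mathbb E\|u_i-v_i\|^2\le4m+2V\le6m. \tag{5}$$

For the analysis, reveal $Y_i=u_i+\xi_i$, with $\xi_i$ an independent standard Gaussian vector. Put $y_i=\mathbb E[u_i\mid Z_i,Y_i]$. Lemma 2, applied given $Z_i$, and (3) yield

$$\mathbb E\|u_i-y_i\|^2\le3bs,\qquad\mathbb E\|v_i-y_i\|^2\le6bs+2\,\mathbb E\|u_i-v_i\|^2.$$

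Set $N=\lceil960\,bs/\gamma\rceil$. If $N>n$, then (2) already holds. Otherwise, Alice lists the $N$ largest coordinates of $|u_i-y_i|$, and Bob lists those of $|v_i-y_i|$.

Consider an active client with key $k$ in batch $i$. If $|\rho_i(k)|<g_i(k)/2$, then $u_i(k)-v_i(k)>1/2$. One of these two coordinates then differs from $y_i(k)$ by more than $1/4$. So $k$ is listed unless one of two events occurs.

- We have $|\rho_i(k)|\ge g_i(k)/2$. This affects at most $4\|\rho_i\|^2$ clients in batch $i$, and so at most $4V\le\gamma m/4$ clients in expectation overall.
- One of $\|u_i-y_i\|^2$ and $\|v_i-y_i\|^2$ exceeds $N/16$. By Markov's inequality, (5) and $s\ge2$, this affects at most $16b(9sm+12m)/N\le\gamma m/4$ clients in expectation.

Let $\lambda_A$ and $\lambda_B$ be the expected numbers of active clients whose keys Alice and Bob list. We have shown that $\lambda_A+\lambda_B\ge\gamma m/2$.

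### A.3 The lists contradict privacy

By Lemma 3, revealing the $Z_i$ reduces each party's entropy sum in (3) by at most $C$. Revealing the $Y_i$ tells Alice nothing more, since she knows $u_i$. Bob knows $v_i$, so by Lemma 2 and (5) his sum falls by at most a further $6m/(2\ln2)\le5m$. Lemma 1 now gives

$$\lambda_A\log(n/N)\le m+dm+C,\qquad\lambda_B\log(n/N)\le6m+dm+C.$$

Adding these inequalities, we obtain

$$n\le N\,2^{(14+4d+4C/m)/\gamma}=N(6s/\gamma)^{4r}\,2^{(18+4d_0+4C/m)/\gamma}.$$

Since $\gamma\ge2^{-\ell}$, this is at most $\Gamma$ for a suitable $a$ depending only on $\ell$. ∎

## Appendix B: Proof of Theorem 2

Split the nodes between Alice and Bob as in case 1, and take independent uniform keys. Clip the output to $[0,m]^n$, and enforce the limits $C$ and $T$ on all inputs. For a sufficiently small absolute constant $\kappa$, set

$$V=n\sigma^2+1,\qquad d=\log(e^\epsilon+2),\qquad L=\lfloor2^{-(d+1)/\kappa}n/b\rfloor,\qquad N=bL.$$

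If $L<100$, the theorem follows from $W\ge1$. Otherwise, $L\le\kappa n/b$ and the hypothesis give

$$L\le m,\qquad L^2(C+\log m)\le\kappa M,\qquad LV\le\kappa m. \tag{6}$$

Put $\eta=1/(4m^2(T+1))$ and $\eta_0=\eta^2/(4nm^6q)$. Implicit constants below do not depend on $\kappa$.

### B.1 Learning likely queries

A *learner* with threshold $\theta$ for a random set $Q$ repeatedly queries the first unasked point whose conditional probability of lying in $Q$ exceeds $\theta$. The conditioning is on everything it has seen, and it stops when no such point remains. For every $x$,

$$\theta\Pr[x\text{ is asked}]\le\Pr[x\in Q]. \tag{7}$$

First run a learner with threshold $\eta_0$ for the queries of all senders, starting from the public string and the nodes' randomness. Let $R_0$ be its view. Given $R_0$, the rest of the oracle is uniform and independent of the keys and the senders' coins. We condition on $R_0$ and remove its queried points from the domain.

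Let $S$ be the state of one batch: its keys, coins, queries and answers. Let $Q(S)$ be its set of queries. For either party, run a learner with threshold $\eta$ for $Q(S)$, starting from the messages that party receives from the batch. Call its view $\alpha$ and its query set $D$.

By (7), the party can compute $(R_0,\alpha)$ with at most $2mq/\eta_0$ queries in expectation. Stopping at $n$ times this number fails with probability at most $1/n$ and meets the theorem's query limit. By (1), any key can thus be guessed from $(R_0,\alpha)$ and the other keys with probability at most $(e^\epsilon+2)/n$. Hence

$$H(\text{keys of }S\mid\alpha,R_0)\ge b(\log n-d). \tag{8}$$

### B.2 A path of executions

Given a state and an oracle $(S,O)$, a *step* for one party proceeds as follows.

1. Compute that party's $\alpha$ and $D$.
2. Replace the values of $O$ on $Q(S)\setminus D$ with fresh uniform values, obtaining $O^\circ$.
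3. Draw $S'$ from the law of $S$ given $\alpha$. Write its query answers into $O^\circ$, obtaining $O'$.

Given $(S,\alpha)$, the oracle $O$ is uniform outside $Q(S)\cup D$. So $S$, $S'$ and $O^\circ$ are independent given $\alpha$. Writing the answers of $S$ into $O^\circ$ recovers $O$, so $(S,O)$ and $(S',O')$ are exchangeable given $\alpha$. Thus a step is reversible and preserves both the distribution and the view. It changes the oracle only on $(Q(S)\cup Q(S'))\setminus D$.

Take a path with vertices $0,\dots,L$, in which edge $j$ joins $j-1$ and $j$. Place a random execution $(S_1,O_1)$ on edge 1. Obtain edge $j+1$ from edge $j$ by a step for Alice if $j$ is even, and for Bob if $j$ is odd.

Let $E$ be the union of all sets $Q(S_j)$ and $D$ along the path. Let $P$ record the states, the views, and the restrictions $O_j|_E$. By (8) and the chain rule, the $N$ keys on the path satisfy

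$$H(\text{keys of }P\mid R_0)\ge N(\log n-d). \tag{9}$$

By stationarity and (7), given $R_0$,

$$\Pr[x\in E]\le2L\eta_0/\eta,\qquad\mathbb E|E|\le2Lq/\eta. \tag{10}$$

### B.3 Making the batches independent

For batch $i$, consider the following oracle algorithm. Choose $J_i$ uniformly in $[L]$, place an execution with the given oracle on edge $J_i$, and extend it in both directions to a path record $P_i$. The algorithm queries exactly the set $E_i$. By reversibility, $P_i$ is independent of $J_i$.

In the *real experiment*, all $M$ algorithms use one oracle, and the nodes run with that oracle on the messages from the edges $J_i$. This is a true execution of the protocol.

In the *ideal experiment*, the algorithms use independent oracles. The *owner* of a point $x$ is the least $i$ with $x\in E_i$. The nodes receive the value at $x$ from the owner's edge $J_i$. Points without an owner are answered by another independent oracle $O_*$.

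Under lazy sampling, the experiments agree unless two algorithms query a common point. By (10), their total variation distance is at most

$$4m^2L^2q\eta_0/\eta^2\le1/(nm^2). \tag{11}$$

The total mean squared error in the ideal experiment is therefore at most $V$. We work in that experiment from now on.

### B.4 Removing the oracle

Make $R=(R_0,O_*,P_1,\dots,P_M)$ public. Give Alice the even endpoint $A_i$ of each edge $J_i$, and give Bob the odd endpoint $B_i$. An endpoint determines the messages its party receives.

The parties simulate the nodes. A party can answer a query owned by $i$ unless the two edges at its endpoint disagree on the value. At the first such query, it *opens* batch $i$: it announces $i$, and the parties exchange endpoints. One flag bit before each transmission, and one at the end, distinguish openings from ordinary bits. Call the resulting transcript $\Pi$.

**Claim 1.** $H(\Pi\mid R)=O(C+\log m)$.

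*Proof.* An opening costs $O(\log m)$ bits. It suffices to bound the expected number of Alice's openings by $C/\log m+3$, since Bob's case is symmetric.

For a batch whose even endpoint is internal, let $S_i,\alpha_i,S_i'$ be the actual state, the view at that endpoint, and the state on its other edge. Say the batch is *hit* if Alice's nodes query a point of $(Q(S_i)\cup Q(S_i'))\setminus D_i$. Each of her openings requires a hit.

The number of hit batches depends only on the $J_i$, the actual states, these views and neighbouring states, and the nodes' oracle. Those data can be generated by shorter algorithms that stop after sampling $S_i'$. Pass to the real experiment, and then to the ideal experiment for the shorter algorithms. Bound (11) applies both times, so the expectation changes by at most one.

In this last experiment, fix a candidate transcript of the original protocol and run Alice's nodes against it. Reveal all $J_i$ and $\alpha_i$, and the states of batches whose endpoint is not internal. At each query, test every batch not yet hit, and reveal its two states if it is hit. The revealed data and $O_*$ determine the answer.

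The remaining batches stay independent, each conditioned on at most $T$ misses. By the learner's stopping rule, each test has conditional success probability at most $2\eta/(1-2T\eta)\le4\eta$. There are at most $mT$ tests, so at least $f$ succeed with probability at most $(4mT\eta)^f\le m^{-f}$.

A union bound over transcripts bounds the actual tail probability by $\min(1,2^Cm^{-f})$. Summing over $f\ge1$ gives at most $C/\log m+2$. ∎

**Claim 2.** *Let $\omega_i=H(\Pi\mid R_0,O_*,(P_j,J_j)_{j\ne i})$. The average of the $\omega_i$ is $O(bW)$.*

*Proof.* To replay the simulation, it suffices to know the messages of batch $i$ and one symbol for each of the $T$ queries. The symbol is blank unless $i$ owns the query. Otherwise it gives the answer, together with $J_i$ if the query causes an opening.

For a fixed query position, let $p_i$ be the probability that $i$ owns it. Since $\sum_ip_i\le1$, the entropies of its $M$ symbols sum to at most

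$$\sum_ip_i\big(\log(e/p_i)+w+\log(L+1)\big)=O(w+\log m).$$

Thus $\sum_i\omega_i\le ms+O(T(w+\log m))=O(mW)$. ∎

### B.5 Recovering keys along a path

Apply Lemma 3 with $X_i=J_i$ and with $g_i$ the histogram on that edge. Choose $i$ uniformly. Given $Z_i$, let $\pi_j=\Pr[J_i=j\mid Z_i]$. Write $\rho(j)$ for the value of $\rho_i$ on edge $j$, and $v(y)$ for the value of $u_{i-1}$ at an odd vertex $y$.

Draw $y,y'$ independently from the law of $B_i$ given $Z_i$. For each, draw $\nu=\lceil V/(\kappa N)\rceil$ independent samples of $G_{i-1}$, conditioned on $Z_i$ and that endpoint. Let $\hat\Delta$ be the difference of the two sample means.

Each of the following events fails with probability $O(\kappa)$, by Markov's inequality and (6).

1. $\sum_{j<L}(\sqrt{\pi_j}-\sqrt{\pi_{j+1}})^2\le1/(4L^2)$.

   The two edges at an internal vertex $j$ are equally likely a priori. By Pinsker's inequality, this vertex contributes at least the expectation of
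   $$\frac{(\pi_j-\pi_{j+1})^2}{2(\pi_j+\pi_{j+1})}\ge\frac12(\sqrt{\pi_j}-\sqrt{\pi_{j+1}})^2$$
   to $I(J_i;Z_i\mid A_i,R)+I(J_i;Z_i\mid B_i,R)$. Lemma 3 and Claim 1 bound the mean of the sum by $O((C+\log m)/M)$.

2. $\sum_j\pi_j\|\rho(j)\|^2\le10^{-5}b/L$. The mean is at most $V/M$ by Lemma 3.

3. $\|\hat\Delta-(v(y)-v(y'))\|^2\le10^{-4}N$. The mean is at most $2V/\nu$ by Lemma 3.

4. At most $N/100$ of the keys on $P_i$ have a value that occurs more than once on $P_i$.

   Apply Lemma 1 with the earlier keys as the list. By (9), the expected number of repeats is at most $N(d+1)/\log(n/N)\le\kappa N$. At most twice as many keys have a repeated value.

Event 1 and Cauchy–Schwarz give $|\sqrt{\pi_j}-\sqrt{\pi_{j'}}|\le1/(2\sqrt L)$ for all $j,j'$. Hence $1/(4L)\le\pi_j\le9/(4L)$. Under this event,

$$\Pr[\,|y-y'|<L/10\mid Z_i\,]\le(L/5+2)\cdot\frac9{4L}\le\frac12.$$

So with probability at least $1/4$, all four events hold and $|y-y'|\ge L/10$. Suppose this occurs.

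Sum the identities $g_i=u_i-u_{i-1}+\rho_i$ with alternating signs over the edges between $y$ and $y'$. The values at intermediate vertices cancel. Thus $v(y)-v(y')$ equals an alternating sum $\Delta$ of the histograms on those edges, up to an error of norm at most

$$\sum_j\|\rho(j)\|\le4L\sqrt{10^{-5}b/L}<0.013\sqrt N.$$

With event 3, we get $\|\hat\Delta-\Delta\|\le\sqrt N/40$. So the vectors differ by $1/2$ or more in at most $N/400$ coordinates.

Consider the list $\{k:|\hat\Delta_k|\ge1/2\}$. It has at most $2N$ elements. A key that lies between $y$ and $y'$ and occurs only once on the path has $|\Delta_k|=1$. The list therefore contains at least

$$N/10-N/100-N/400\ge N/12$$

of the path's keys. On other outcomes, discard the list if it has more than $2N$ elements.

### B.6 Counting information

The list depends only on the samples. By Lemma 1 and (9), on average over $i$,

$$I(P_i;\text{samples}\mid R_0)\ge\frac N{48}\log\frac n{2N}-N(d+1)\ge N, \tag{12}$$

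provided $\kappa$ is small enough.

For the upper bound, let $U_i$ be $Z_i$ with $P_i$ omitted. The two groups of samples are independent given $(U_i,P_i)$. Within a group, the samples are independent once its endpoint is also given. Mutual information is subadditive over conditionally independent observations, so

$$\begin{aligned}I(P_i;U_i,\text{samples}\mid R_0)&\le I(P_i;U_i\mid R_0)+2\nu\,I(P_i,B_i;G_{i-1}\mid U_i)\\&\le2\nu\,I(P_i,B_i;U_i,G_{i-1}\mid R_0)\\&\le2\nu\,\omega_i.\end{aligned}$$

For the last step, $(U_i,G_{i-1})$ is determined by $R_0$, $\Pi$, $O_*$ and the pairs $(P_j,J_j)$ with $j\ne i$. Given $R_0$, these pairs and $O_*$ are independent of $(P_i,J_i)$.

Combining this with (12) and Claim 2 gives

$$bW=\Omega(N/\nu)=\Omega\!\left(\frac{\kappa N^2}{N+V}\right).$$

Finally, $N\ge2^{-(d+1)/\kappa}n/2$, $N+V\le2n(1+\sigma^2)$, and $d=O(1+\epsilon)$. Substituting these bounds proves the theorem. ∎
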